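# THE WEIGHTED LASSO BELOW THE NOISE LEVEL IN THE HIGH-DIMENSIONAL ADDITIVE HAZARDS MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract:** Oracle inequalities for the Lasso in the additive hazards model require a penalty level that dominates the score. We ask what the estimator converges to when the penalty is smaller. For bounded time-dependent covariates, all but a fixed number of which are independent noise, we find the $\ell_2$ limit at every level $\lambda=c\{2\log(p/n)/n\}^{1/2}$, whenever $p/n\to\infty$ and $\log p=o(n)$. Above an explicit threshold for $c$, the limit is the true parameter. Below it, the noise coefficients still vanish, but the remaining coefficients converge to the Lin–Ying coefficients of the Kalman innovations of their covariates. For identically distributed covariates, weak effects are inflated by the ratio of a filtering error to a smoothing error. As $c\downarrow0$, the limit diverges for time-independent covariates, tends to twice the truth for on–off Markov covariates, and has the wrong sign for a waning exposure. Neither exempting the relevant covariates from the penalty nor a fixed number of adaptive stages removes the bias.

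**Key words and phrases:** Benign overfitting; innovations; phase transition; survival analysis; time-dependent covariates.

## 1. Introduction

The additive hazards (AH) model describes covariate effects on a censored survival time through risk differences. Its estimating equation is linear (Lin and Ying, 1994), so it can be fitted by minimizing a quadratic loss (Martinussen and Scheike, 2009). This makes the model attractive when the number of covariates $p$ far exceeds the sample size $n$.

In that setting, Gaïffas and Guilloux (2012) proved oracle inequalities for a data-driven Lasso, and Lin and Lv (2013) treated concave penalties. Zhang et al. (2017) analyzed the weighted Lasso and its multistage version with bounded time-dependent covariates. Hou, Bradic and Xu (2019) based treatment-effect inference on such estimators. The error bounds in this literature require the penalty level $\lambda$ to dominate the score at the true parameter. To our knowledge, the behavior of the estimator at smaller $\lambda$ has not been studied.

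Zhang et al. (2017) emphasize that the Hessian of the loss does not involve the parameter, and they compare the AH model to a linear model with martingale errors. This comparison suggests that a small $\lambda$ should cost accuracy but not consistency. In linear regression, a small penalty worsens the prediction error (Bellec, 2018). Yet for isotropic Gaussian designs with $n\log^2n\lesssim p$ and $\log p\lesssim n^{1/5}$, the Lasso remains $\ell_2$-consistent even in the limit $\lambda\downarrow0$ (Wang, Donhauser and Yang, 2022).

We show that the AH model behaves differently, and we determine the limit. Although the Hessian is free of the parameter, it depends on the outcomes through the risk sets. Once $\lambda$ falls below a threshold, the irrelevant covariates collectively fit part of each subject's own follow-up. Their effect on the relevant covariates is exactly that of a causal linear filter.

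Several related phenomena are known. Overfitting inflates maximum likelihood estimates when $p$ is proportional to $n$ (Coolen et al., 2017; Sur and Candès, 2019). Minimum $\ell_2$-norm interpolators in misspecified linear models can converge to a reweighted least squares solution (Shamir, 2022). The closest general result is that of Zhou et al. (2022), who relate overfitting with Gaussian designs to Moreau envelopes of a scalar loss. Our criterion $\Psi_n$ below is an envelope of this kind, taken over functions of time.

We make three contributions. First, we show that this envelope of the Lin–Ying loss is again a Lin–Ying loss, evaluated at the innovations of the covariates. Second, we prove $\ell_2$ convergence of the whole estimator for bounded covariate processes, to which Gaussian comparison inequalities do not apply. The result covers the full range $p/n\to\infty$, $\log p=o(n)$. Third, we compute the resulting bias in correctly specified models.

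Section 2 gives the model and the filter, and Section 3 gives the limit theorem. Section 4 treats the multistage method and the form of the bias. Section 5 discusses limitations, and the proofs are in the Appendix.

## 2. AH model and filtered covariates

Subject $i$ has follow-up time $T_i\in(0,\tau]$ and event indicator $\Delta_i$. Put $Y_i(t)=1\{T_i\ge t\}$ and $N_i(t)=\Delta_i1\{T_i\le t\}$. The covariate process is $Z_i=(X_i',W_{i1},\dots,W_{im})'$, where $X_i$ has fixed dimension $d$ and $p=d+m$. The intensity of $N_i$ is

$$Y_i(t)\{\lambda_0(t)+b_0'X_i(t)\},$$

so the true coefficient is $\beta_0=(b_0',0')'$. A bar denotes an average over the risk set. The Lin–Ying loss is

$$L(\beta)=\frac1{2n}\sum_{i=1}^n\int_0^\tau Y_i\{\beta'(Z_i-\bar Z)\}^2dt-\frac1n\sum_{i=1}^n\int_0^\tau\beta'(Z_i-\bar Z)\,dN_i. \tag{2.1}$$

A weighted Lasso estimator $\hat\beta$ minimizes $Q(\beta)=L(\beta)+\lambda\sum_j\hat w_j|\beta_j|$. We use the following conditions.

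**(C1)** The $(T_i,\Delta_i,X_i)$ are i.i.d., with a law not depending on $n$. The process $X$ is bounded, adapted and left-continuous, and $\lambda_0$ is bounded. The matrix $A_0$ in (2.3) is positive definite.

**(C2)** The $W_{ij}$ are i.i.d. copies of a fixed left-continuous process $W$ with $EW(t)=0$ and $|W|\le K$. They are independent of all $(T_i,\Delta_i,X_i)$. The covariance $R(s,t)=EW(s)W(t)$ is continuous, and
$$c_*^2:=E\{\Delta R(T,T)\}>0.$$

**(C3)** With $\ell=\log(p/n)$, we have $\ell\to\infty$, $\ell=o(n)$ and $\lambda=c\sqrt{2\ell/n}$ for a fixed $c>0$.

**(C4)** The weights are nonnegative, may depend on all the data, and satisfy $\lambda|\hat w-\mathbf 1|_2\to0$ in probability.

Centering $W$ is no restriction, because (2.1) involves only differences between subjects. Condition (C4) covers the ordinary Lasso. It also allows arbitrary bounded weights on $X$, including zero weights.

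Let $\Gamma_t$ be the integral operator with kernel $R$ on $L^2[0,t]$, let $r_t=R(\cdot,t)$, and put $q_0=1/(2\tau K^2)$. For $q>-q_0$ and a bounded function $x$, define

$$h_t=q(I+q\Gamma_t)^{-1}r_t,\qquad x^q(t)=x(t)-\int_0^th_t(s)x(s)\,ds,\qquad \varepsilon_q(t)=R(t,t)-\langle h_t,r_t\rangle. \tag{2.2}$$

For $q>0$, $h_t$ is the best linear filter for $W(t)$ when $W$ is observed on $[0,t]$ in white noise of intensity $1/q$, and $\varepsilon_q(t)$ is its mean squared error. We call $x^q$ the innovation of $x$. Note that $x^0=x$. Negative values of $q$ are used only to differentiate at $q=0$.

Let $y(t)=EY(t)$, and let $\mathrm{Cov}_t$ denote covariance given $Y(t)=1$. Set

$$A_q=\int_0^\tau y(t)\,\mathrm{Cov}_t\{X^q(t),X^q(t)\}\,dt,\qquad B_q=\int_0^\tau y(t)\,\mathrm{Cov}_t\{X^q(t),X(t)\}\,dt. \tag{2.3}$$

Then $A_q^{-1}B_qb_0$ is the limit of the classical Lin–Ying estimator computed with $X^q$ in place of $X$.

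## 3. The limit of the weighted Lasso

Relabel the subjects so that $T_1\le\dots\le T_n$. For an array of functions $z=(z_1,\dots,z_n)$, put

$$\|z\|^2=\frac1n\sum_i\int_0^\tau Y_i(z_i-\bar z)^2dt .$$

We write $b'X$ and $W\gamma$ for the arrays $(b'X_i)_i$ and $(\sum_jW_{ij}\gamma_j)_i$. For a signed measure $\psi$, write $\psi(x)=\int x\,d\psi$ and $R\psi(t)=\int R(t,s)\,d\psi(s)$. Let

$$e_k=\Delta_k\sqrt{\frac{n-k}{n-k+1}},\qquad u_i=1+\log\frac{n}{n-i+1}.$$

Let $L^q(b)$ be the loss (2.1) for the $d$ covariates $X^q$ alone, and define

$$\Psi_n(b,q)=L^q(b)-\frac q{2n}\sum_ke_k^2\,\varepsilon_q(T_k).$$

Throughout, $C$ denotes a constant not depending on $n$. The first lemma is an exact expansion of the $p$-dimensional loss around $\Psi_n$.

**Lemma 1.** *Assume (C1) and (C2). The function $\Psi_n$ is convex and differentiable on $\mathbb R^d\times(-q_0,\infty)$. For each $(b,q)$ there are signed measures $\psi_1,\dots,\psi_n$, determined by $(T_i,\Delta_i,X_i)_{i\le n}$, such that $\psi_i$ has total variation at most $Cu_i$ and the following holds. Put*

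$$g_i=qR\psi_i,\qquad \xi_j=\frac1n\sum_i\psi_i(W_{ij}),\qquad \sigma_n^2=\frac1n\sum_i\psi_i(R\psi_i).$$

*Then $\partial_q\Psi_n(b,q)=-\sigma_n^2/2$, and for all $(v,\gamma)\in\mathbb R^d\times\mathbb R^m$,*

$$L(v,\gamma)=\Psi_n(b,q)+\frac q2\sigma_n^2+\nabla_b\Psi_n(b,q)'(v-b)-\xi'\gamma+\frac12\|(v-b)'X+W\gamma-g\|^2. \tag{3.1}$$

The population criteria are

$$\Psi(b,q)=\frac12b'A_qb-b'B_qb_0-\frac q2E\{\Delta\varepsilon_q(T)\},\qquad \Phi_c(b,q)=\Psi(b,q)+\frac{c^2q}2 .$$

**Lemma 2.** *Assume (C1) and (C2). Then $\Psi_n$ and its gradient converge pointwise in probability to $\Psi$ and its gradient. For $c>0$, the function $\Phi_c$ is convex and coercive on $\mathbb R^d\times[0,\infty)$ and has a unique minimizer $(b_c,q_c)$ there. Moreover,*

$$b_c=A_{q_c}^{-1}B_{q_c}b_0,$$

*and $q_c=0$ if and only if $c\ge c_*$.*

**Theorem 1.** *Assume (C1)–(C4). With probability tending to one, $Q$ has a minimizer. Uniformly over its minimizers,*

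$$|\hat\beta-(b_c',0')'|_2\to0\quad\text{in probability}.$$

*For $c\ge c_*$, the limit is $\beta_0$. For $c<c_*$, its first $d$ coordinates are the population Lin–Ying coefficients of $X^{q_c}$, where $q_c>0$.*

**Remark 1.** The limit depends on the noise covariates only through $R$. If they have unit variance and $D$ events are observed, the threshold is asymptotically $\lambda=\{2D\log(p/n)\}^{1/2}/n$. The penalty level in Theorem 2 of Zhang et al. (2017) lies above it.

The proof combines (3.1) with three properties of the noise covariates. The second says that they can reproduce the outcome-dependent array $g$ with a coefficient vector of negligible $\ell_2$ norm. The third says that every nearly optimal way of reproducing $g$ has this feature.

**Lemma 3.** *Assume (C1)–(C3). In (ii) and (iii), $\xi$ and $g$ are evaluated at $(b_c,q_c)$.*

*(i) Fix $(b,q)$ and put $\sigma=\{-2\partial_q\Psi(b,q)\}^{1/2}$. For every $s>\sigma$, $\sum_j(|\xi_j|-s\lambda/c)_+^2\to0$ in probability.*

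*(ii) In probability,*
$$\min_\gamma\Big\{|\gamma|_2+\|W\gamma-g\|+\big|\lambda|\gamma|_1-\xi'\gamma\big|\Big\}\to0.$$

*(iii) For all $M,\zeta>0$ there is $\epsilon>0$ such that, with probability tending to one, every $\gamma$ satisfying*

$$\lambda|\gamma|_1\le M,\qquad \sum_j(\lambda-|\xi_j|)_+|\gamma_j|\le\epsilon,\qquad \|W\gamma-g\|\le\epsilon \tag{3.2}$$

*has $|\gamma|_2<\zeta$.*

## 4. Multistage method and the form of the bias

The multistage method of Zhang et al. (2017) uses the weights $\hat w_j=\dot P_\lambda(|\tilde\beta_j|)/\lambda$, where $\tilde\beta$ is the estimate from the previous stage. Suppose that $0\le\dot P_\lambda\le\dot P_\lambda(0)=\lambda$ and that $\dot P_\lambda$ is Lipschitz with a fixed constant $\varpi$. This holds for SCAD and MCP.

**Corollary 1.** *Assume (C1)–(C3). Start the multistage method at the Lasso, or at any $\ell_2$-consistent estimator. Then each fixed subsequent stage converges in $\ell_2$, in probability, to $(b_c',0')'$.*

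In particular, the bias appears even if the method is started at $\beta_0$.

We next describe $b_c$. Some statements use the condition

$$E\{Y(t)\mid X\}=y_0(t)\exp\Big\{-\int_0^tb_0'X(s)\,ds\Big\}, \tag{4.1}$$

with $y_0$ nonrandom. It holds when $X$ is external and the censoring time is independent of $X$ and the event time.

**Theorem 2.** *Assume (C1), (C2) and (4.1), and let the coordinates of $X$ be independent copies of $W$. Fix $y_0$ and $\lambda_0$, with $\inf\lambda_0>0$. Fix $c<c_*$ and put $q=q_c$, both computed under $b_0=0$. Then, as $b_0\to0$,*

$$b_c=\alpha b_0+o(|b_0|_2),\qquad \alpha=\frac{E\log\det(I+q\Gamma_T)}{E\,\mathrm{tr}\{q\Gamma_T(I+q\Gamma_T)^{-1}\}}>1,$$

*where the expectations are also computed under $b_0=0$.*

The numerator of $\alpha$ is $q$ times the expected integrated filtering error of $W$ over the follow-up. The denominator is the corresponding quantity for the smoothing error. Thus, whatever the covariate process, every sufficiently weak nonzero signal is overestimated below the threshold.

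The next theorem does not require a weak signal.

**Theorem 3.** *Assume (C1) and (C2). Suppose that $b_0\ne0$ and that $\lambda_0(t)+b_0'X(t)$ is bounded away from zero.*

*(i) (Divergence.) Let $X$ be time-independent and $R\equiv1$. Then $b_c\neq b_0$ for every $c<c_*$, and*
$$b_c/\log(1/c^2)\to b_0\quad\text{as }c\downarrow0.$$

*(ii) (Doubling.) Assume (4.1) and $R(s,t)=e^{-\vartheta|s-t|}$ with $\vartheta>0$. Let $X$ be the left-continuous version of a solution of $dX=-\vartheta X\,dt+dM^X$. Here $M^X$ is a martingale with $d\langle M^X\rangle=V(t)\,dt$, and the eigenvalues of $V$ are bounded above and away from zero. Then*
$$b_c\to2b_0\quad\text{as }c\downarrow0.$$

*(iii) (Sign reversal.) Let $R\equiv1$, $d=1$ and $X(t)=x(t)X_0$, where $x$ is nonrandom, positive, continuous and strictly decreasing. Then $b_c/b_0$ has a strictly negative limit as $c\downarrow0$.*

By part (i), $c\ge c_*$ is necessary and sufficient for consistency with time-independent covariates.

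Part (ii) applies when all $p$ covariates are independent stationary $\pm1$ Markov chains that switch at rate $\vartheta/2$. The factor 2 does not depend on this rate, the baseline hazard, the censoring law or $b_0$. By a diagonal argument, the ordinary Lasso then satisfies $|\hat\beta-2\beta_0|_2\to0$ in probability along some sequence $c_n\to0$.

In part (iii), a harmful exposure that wanes over time is estimated to be protective. This is caused entirely by adjusting for baseline covariates that are independent of both the exposure and the outcome.

## 5. Concluding remarks

In the AH model, a lower bound on the penalty level is needed for consistency itself. Below the threshold, the weighted Lasso still converges to a sparse vector, but its entries can be wrong in size and in sign.

Our results have three limitations. First, the noise covariates are i.i.d. and $d$ is fixed, and the formula for the limit may change for other designs. Second, Theorem 1 gives no rate; the linear-model results of Wang, Donhauser and Yang (2022) suggest that convergence below the threshold is only logarithmic. Third, Theorem 3 lets $c\downarrow0$ after $n\to\infty$. Polynomially smaller penalties and data-driven choices of $\lambda$ are not covered.

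## 6. Appendix

We prove Lemmas 1–3, then Theorems 1–3 and Corollary 1.

**Proof of Lemma 1.** We first recall the classical innovations identity (see Kailath, 1969): for $0<T\le\tau$,

$$\langle x,(I+q\Gamma_T)^{-1}x\rangle=\int_0^Tx^q(t)^2dt. \tag{6.1}$$

To verify it, let $\mathcal V$ be the Volterra operator on $L^2[0,T]$ with kernel $h_t(s)1\{s<t\}$. By (2.2), the kernel of $(I-\mathcal V)(I+q\Gamma_T)-I$ vanishes for $s<t$. So does the kernel of $\mathcal V^*$, and hence that of $(I-\mathcal V)(I+q\Gamma_T)(I-\mathcal V^*)-I$. The last operator is self-adjoint, so it is zero. Since $I-\mathcal V$ is invertible, (6.1) follows.

We remove the risk-set centering with the Helmert transformation; its link with hazard rates appears in Efron and Johnstone (1990). For $k<n$, put

$$(Hz)_k=\sqrt{\frac{n-k}{n-k+1}}\Big(z_k-\frac1{n-k}\sum_{i>k}z_i\Big).$$

The rows of $H$ are orthonormal, and rows $k,\dots,n-1$ span the contrasts supported on $\{k,\dots,n\}$. Almost surely, no event time is tied with another follow-up time. Therefore

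$$\|z\|^2=\frac1n\sum_{k<n}\int_0^{T_k}(Hz)_k^2\,dt$$

for every array $z$, and for $z=v'X+W\gamma$,

$$L(v,\gamma)=\frac1n\sum_{k<n}\Big\{\frac12\int_0^{T_k}(Hz)_k^2\,dt-e_k(Hz)_k(T_k)\Big\}. \tag{6.2}$$

Fix $(b,q)$ and let $x_k=(H\,b'X)_k$. For $f\in L^2[0,T_k]$, let $\varphi=e_k\delta_{T_k}-f(t)\,dt$, a signed measure on $[0,T_k]$, and put

$$F_k(f)=-\frac12\int_0^{T_k}f^2dt-\varphi(x_k)-\frac q2\varphi(R\varphi).$$

This is a strictly concave quadratic in $f$, maximized at

$$f_k=(I+q\Gamma_{T_k})^{-1}(x_k+qe_kr_{T_k}).$$

If $\varphi_k$ is the corresponding measure, then $f_k=x_k+qR\varphi_k$ on $[0,T_k]$. Substituting $f_k$ and using (2.2) and (6.1) gives

$$F_k(f_k)=\frac12\int_0^{T_k}(x_k^q)^2dt-e_kx_k^q(T_k)-\frac q2e_k^2\varepsilon_q(T_k).$$

The filter is the same for all subjects, so it commutes with $H$. Applying (6.2) to the covariates $X^q$ yields

$$\Psi_n(b,q)=\frac1n\sum_{k<n}\max_fF_k(f). \tag{6.3}$$

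Each $F_k(f)$ is affine in $(b,q)$, so $\Psi_n$ is convex. It is smooth by the formula for $f_k$.

Put $\psi_i=\sum_kH_{ki}\varphi_k$. The $\varphi_k$ have uniformly bounded total variation, and

$$\sum_k|H_{ki}|\le1+\sum_{k<i}\frac1{n-k}\le2u_i.$$

This gives the bound on $\psi_i$. Since $HH'=I$, we have $(Hg)_k=qR\varphi_k$ and $\sigma_n^2=n^{-1}\sum_k\varphi_k(R\varphi_k)$. Differentiating (6.3) at the maximizers gives

$$\partial_q\Psi_n=-\sigma_n^2/2,\qquad \nabla_b\Psi_n=-\frac1n\sum_i\psi_i(X_i).$$

Finally, the $k$th summand of (6.2) equals

$$\frac12\int_0^{T_k}\{(Hz)_k-f_k\}^2dt-\frac12\int_0^{T_k}f_k^2\,dt-\varphi_k\{(Hz)_k\},$$

and $f_k=\{H(b'X+g)\}_k$ on $[0,T_k]$. Averaging over $k$ and using (6.3) proves (3.1). □

**Proof of Lemma 2.** The process $X^q$ is bounded and predictable. Replacing $dN_i$ by its compensator therefore changes $L^q(b)$ by a martingale integral of variance $O(1/n)$, and the baseline hazard cancels. The law of large numbers at each $t$ and bounded convergence give $L^q(b)\to b'A_qb/2-b'B_qb_0$. Also $\sum_k(\Delta_k-e_k^2)=O(\log n)$. Hence $\Psi_n\to\Psi$ pointwise in probability, and $\Psi$ is convex.

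The resolvents in (2.2) are analytic in $q$, with local bounds uniform in $t$. Thus $\Psi$ is real analytic. If differentiable convex functions on an open convex set converge on a dense subset to a differentiable function, then they and their gradients converge locally uniformly (Rockafellar, 1970, Theorems 10.8 and 25.7). Applying this along almost surely convergent subsequences gives convergence of the gradients.

Completing the square, we have

$$\Phi_c(b,q)=\frac12\int_0^\tau y\,\mathrm{Var}_t(b'X^q-b_0'X)\,dt-\frac12b_0'A_0b_0+\frac q2\big[c^2-E\{\Delta\varepsilon_q(T)\}\big]. \tag{6.4}$$

For $q>0$,

$$q\,\varepsilon_q(t)=\min_h\Big[q\,\mathrm{Var}\Big\{W(t)-\int_0^thW\,ds\Big\}+\int_0^th^2ds\Big], \tag{6.5}$$

with minimizer $h_t$. Take $h$ to be the uniform density on a short interval ending at $t>0$. Continuity of $R$ then shows that $\varepsilon_q(t)\to0$ as $q\to\infty$. By (6.4) and bounded convergence, $\Phi_c(b,q)\to\infty$ as $q\to\infty$, uniformly in $b$.

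For $q\geq0$, (6.1) gives $\int_0^{T_k}(x_k^q)^2\ge(1+q\tau K^2)^{-1}\int_0^{T_k}x_k^2$. Averaging and letting $n\to\infty$ shows that $A_q\ge A_0/(1+q\tau K^2)$. Thus $\Phi_c$ is coercive, and minimizing over $b$ gives the formula for $b_c$.

If there were two minimizers, $\Phi_c$ would be constant on the segment joining them. By analyticity it would be constant on an unbounded ray in $\{q\ge0\}$, contradicting coercivity.

On $\{q=0\}$, the minimizer is $b_0$. By (6.4), $\partial_q\Phi_c(b_0,0)=(c^2-c_*^2)/2$. Hence $(b_0,0)$ is the global minimizer exactly when $c\ge c_*$. □

**Proof of Lemma 3.** Passing to subsequences, we may assume that the convergence in Lemma 2 is almost sure. We condition on all $(T_i,\Delta_i,X_i)$. Then the $\psi_i$ are nonrandom, $\sigma_n\to\sigma$, and the $\xi_j$ are i.i.d.

We have $|\psi_i(W)|\le Cu_i$ and $n^{-1}\sum_iu_i^4\le\int_0^1(1-\log x)^4dx<\infty$. Under any exponential tilt, the third cumulant of $\psi_i(W)$ is $O(u_i^3)$. Taylor's formula therefore gives

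$$\log Ee^{n\eta\xi_j}=\tfrac12n\eta^2\sigma_n^2+O(n|\eta|^3). \tag{6.6}$$

For $\eta=O(\lambda)$, the remainder is $o(\ell)$.

*(i)* Take $\eta=\lambda/(cs)$, so that $n\eta\cdot s\lambda/c=2\ell$. Use $x_+^2\le2a^{-2}e^{ax}$ with $a=n\eta$. For large $n$,

$$E\sum_j(|\xi_j|-s\lambda/c)_+^2\le\frac{4p}{(n\eta)^2}\,e^{-2\ell+\ell\{\sigma^2/s^2+o(1)\}}\le\frac{4n}{(n\eta)^2}=\frac{2s^2}{\ell}\to0.$$

In the remaining parts, put $\eta=\lambda/c^2$, so that $n\eta\lambda=2\ell$. Optimality of $(b_c,q_c)$ gives $\sigma\le c$, with equality if $q_c>0$.

*(ii)* If $q=q_c=0$, take $\gamma=0$. Otherwise we use truncated importance weights, an idea familiar from Chatterjee and Diaconis (2018). Fix $s\in(0,1)$ and define

$$D_j=\frac{e^{ns\eta\xi_j}}{Ee^{ns\eta\xi_j}},\qquad \mathcal E_j=\Big\{|\xi_j/\lambda-s|\le\frac{1-s}2\Big\},\qquad \gamma_j=\frac{q}{\eta m}D_j1_{\mathcal E_j}.$$

Let $P^*$ be the law with density $D_1$. Under $P^*$, the processes $W_{11},\dots,W_{n1}$ remain independent. Taylor expansion in the tilt gives, uniformly in $i$ and $t$,

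$$E^*W_{i1}(t)=s\eta R\psi_i(t)+O(\eta^2u_i^2),\qquad E^*\xi_1=\lambda\{s+o(1)\}. \tag{6.7}$$

Since $\mathrm{Var}^*\xi_1=O(1/n)=o(\lambda^2)$, we have $P^*(\mathcal E_1)\to1$.

On $\mathcal E_j$, (6.6) gives $\log D_j\le\ell\{s(1+s)-s^2+o(1)\}$, so $D_j\le p/n$ for large $n$. Consequently,

$$E|\gamma|_2^2\le\frac{q^2p}{\eta^2mn}=O(1/\ell).$$

The summands of $W\gamma$ are independent across $j$, so $E\|W\gamma-E(W\gamma)\|^2\le\tau K^2E|\gamma|_2^2\to0$. Moreover,

$$E(W\gamma)_i(t)=\frac q\eta\Big[P^*(\mathcal E_1)E^*W_{i1}(t)+\mathrm{Cov}^*\{W_{i1}(t),1_{\mathcal E_1}\}\Big].$$

By independence and Bessel's inequality, the squares of these covariances sum over $i$ to at most $K^2$. The array formed by the covariance terms thus has squared norm $O\{1/(n\eta^2)\}=O(1/\ell)$. Together with (6.7) and $\|g\|\le C$, this gives $\|E(W\gamma)-sg\|\to0$.

On $\mathcal E_j$ we have $0\le\lambda-\xi_j\le3(1-s)\lambda/2$. Hence $\lambda|\gamma|_1-\xi'\gamma$ is nonnegative, with mean at most $3(1-s)c^2q/2$. The upper limit of the expected minimum in (ii) is therefore at most $C(1-s)$, with $C$ independent of $s$. Let $s\uparrow1$.

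*(iii)* We prove a small-ball bound, discretize, and take a union bound.

*Small-ball bound.* For $J\subset\{1,\dots,m\}$ and signs $s_j$, now let $P^*$ have density proportional to $\exp(n\eta\sum_{j\in J}s_j\xi_j)$. We claim that there is $\kappa>0$ such that, for all large $n$, all $J$, all signs and all nonrandom $\gamma\ne0$,

$$P^*(\|W\gamma-g\|\le\kappa|\gamma|_2)\le e^{-\kappa n}. \tag{6.8}$$

Since $c_*>0$, there are $t_1<t_2$ and $r>0$ such that $R(t,t)\ge r$ on $[t_1,t_2]$ and $\pi:=y(t_2)>0$. For large $n$, every index $i$ between $(1-\pi/2)n$ and $(1-\pi/4)n$ has $T_i\ge t_2$ and $u_i\le C$. Form at least $\pi n/10$ disjoint pairs of such indices.

Under $P^*$, all the $W_{ij}$ are independent. For the chosen $i$, their densities relative to the original law are at least $1/2$, because $\eta\to0$. Thus $\mathrm{Var}^*W_{ij}(t)\ge r/2$ on $[t_1,t_2]$.

Let $z=(W\gamma-g)/|\gamma|_2$. For a pair $(i,i')$, put $G=z_i-z_{i'}$ and $\Xi=\int_{t_1}^{t_2}G^2dt$. On this interval, $G(t)$ has variance at least $r$. Its fourth central moment is at most $C$, since its random part is a sum of independent bounded variables whose squared coefficients sum to 2. Hence $E^*G(t)^4\le C\{E^*G(t)^2\}^2$, whatever its mean.

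Minkowski's inequality now gives $E^*\Xi^2\le C(E^*\Xi)^2$. By the Paley–Zygmund inequality, $\Xi\ge r(t_2-t_1)/2$ with probability bounded away from zero. The variables $\Xi$ are independent across pairs, and $\|z\|^2\ge(2n)^{-1}\sum_{\rm pairs}\Xi$. A binomial tail bound proves (6.8).

*Discretization.* Choose $\mu>0$ such that $\sqrt{5\mu M}\le\zeta/2$ and $\sqrt{5\tau K^2\mu M}\le\kappa\zeta/4$. Put $\epsilon=\min(\kappa\zeta/4,\;c^2\mu\kappa/10)$.

Suppose that $\gamma$ satisfies (3.2) and $|\gamma|_2\ge\zeta$. In the spirit of Maurey's method (Pisier, 1981), round its coordinates independently and without bias to adjacent points of $\mu\lambda\mathbb Z$, obtaining $\tilde\gamma$. With respect to the rounding alone, $E|\tilde\gamma_j|=|\gamma_j|$ and $\mathrm{Var}\,\tilde\gamma_j\le\mu\lambda|\gamma_j|$. The four quantities

$$\lambda|\tilde\gamma|_1,\qquad \sum_j(\lambda-|\xi_j|)_+|\tilde\gamma_j|,\qquad |\tilde\gamma-\gamma|_2^2,\qquad \|W(\tilde\gamma-\gamma)\|^2$$

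therefore have means at most $M$, $\epsilon$, $\mu M$ and $\tau K^2\mu M$. By Markov's inequality, some rounding makes each of them at most five times its bound.

For this rounding, $\tilde\gamma/(\mu\lambda)$ is a nonzero integer vector with $\ell_1$ norm at most

$$k_n=\lfloor5M/(\mu\lambda^2)\rfloor=O(n/\ell).$$

Let $J$ be its support, and let $s_j$ be the sign of $\xi_j$. Since $|\tilde\gamma|_2\ge\zeta/2$ and $|\tilde\gamma_j|\ge\mu\lambda$ on $J$, we have

$$\|W\tilde\gamma-g\|\le\kappa|\tilde\gamma|_2,\qquad \sum_{j\in J}(\lambda-s_j\xi_j)\le\frac{5\epsilon}{\mu\lambda}. \tag{6.9}$$

*Union bound.* Fix such a lattice vector and a choice of signs, and put $k=|J|\le k_n$. The second inequality in (6.9) implies

$$n\eta\sum_{j\in J}s_j\xi_j\ge2k\ell-\kappa n/2.$$

By (6.6) and $\sigma\le c$, the normalizing constant of $P^*$ is at most $e^{k\ell+o(n)}$, uniformly in $k\le k_n$. Changing measure and applying (6.8), we find that (6.9) has probability at most $e^{-k\ell-\kappa n/2+o(n)}$.

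For a given $k$, there are at most $\binom mk4^k\binom{k_n}k\le2^{k_n}(4p)^k/k!$ choices of vector and signs. Since $pe^{-\ell}=n$, the total probability is at most

$$e^{-\kappa n/2+o(n)}\,2^{k_n}\sum_{k\le k_n}\frac{(4n)^k}{k!}\le e^{-\kappa n/2+o(n)}\Big(\frac{8en}{k_n}\Big)^{k_n}.$$

This tends to zero because $k_n=o(n)$. □

**Proof of Theorem 1.** Put

$$\mathcal C=\{(v,\gamma):|v-b_c|_2\le1,\ |\gamma|_2\le1\},\qquad Q_0(v,\gamma)=L(v,\gamma)+\lambda|\gamma|_1 .$$

By (C4) and the Cauchy–Schwarz inequality, $\sup_{\mathcal C}|Q-Q_0|=o_P(1)$. Let $\Phi_*(b)=\min_{q\ge0}\Phi_c(b,q)$. This function is finite and convex, with unique minimizer $b_c$.

If $q(b)$ attains the minimum defining $\Phi_*(b)$, then at $(b,q(b))$,

$$\sigma\le c,\qquad \Psi+q\sigma^2/2=\Phi_*(b). \tag{6.10}$$

Let $(\hat b,\hat\gamma)$ minimize $Q$ on $\mathcal C$. All the bounds below are uniform over such minimizers. Compare it with $(b_c,\gamma)$, where $\gamma$ is supplied by Lemma 3(ii). By (3.1) and (6.10),

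$$Q_0(\hat b,\hat\gamma)\le\Phi_*(b_c)+o_P(1). \tag{6.11}$$

We first bound $|\hat\gamma|_1$. By coercivity, there is $q_1>0$ with $\partial_q\Phi_c(b_c,q_1)>0$, that is, with $\sigma<c$. Take $s\in(\sigma,c)$. Applying (3.1) and Lemma 3(i) at $(b_c,q_1)$ gives

$$Q_0(\hat b,\hat\gamma)\ge-C+(1-s/c)\lambda|\hat\gamma|_1-o_P(1).$$

Hence, for some constant $M$, we have $\lambda|\hat\gamma|_1\le M$ with probability tending to one.

Next fix $b$ with $|b-b_c|_2\le1$, and evaluate $\xi$ and $g$ at $(b,q(b))$. For every $s>c$, Lemma 3(i) gives

$$\sum_j(|\xi_j|-\lambda)_+|\hat\gamma_j|\le(s/c-1)M+o_P(1).$$

The left side is thus $o_P(1)$. By (3.1) and (6.10),

$$\begin{aligned}Q_0(\hat b,\hat\gamma)\ge{}&\Phi_*(b)-C|\hat b-b|_2+\sum_j(\lambda-|\xi_j|)_+|\hat\gamma_j|\\&+\tfrac12\|(\hat b-b)'X+W\hat\gamma-g\|^2-o_P(1).\end{aligned} \tag{6.12}$$

The constant $C$ can be chosen independently of $b$, because coercivity bounds $q(b)$ on the ball.

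Apply (6.12) on arbitrarily fine finite nets of the ball. Together with (6.11), this gives $\Phi_*(\hat b)\le\Phi_*(b_c)+o_P(1)$, so $\hat b\to b_c$ in probability. Now take $b=b_c$ in (6.12). It follows that

$$\sum_j(\lambda-|\xi_j|)_+|\hat\gamma_j|=o_P(1),\qquad \|W\hat\gamma-g\|=o_P(1).$$

Lemma 3(iii) yields $|\hat\gamma|_2\to0$ in probability.

Thus, with probability tending to one, every minimizer on $\mathcal C$ is an interior point, and by convexity a global minimizer. There is then no global minimizer outside $\mathcal C$, since the segment joining it to an interior one would contain a minimizer on the boundary. □

**Proof of Theorem 2.** By (4.1), the matrices $A_q$ and $B_q$ are jointly continuous in $(q,b_0)$. So is

$$E\{\Delta\varepsilon_q(T)\}=\int_0^\tau\varepsilon_q(t)\,E[Y(t)\{\lambda_0(t)+b_0'X(t)\}]\,dt.$$

Convexity and uniqueness in Lemma 2 imply that $q_c\to q$ as $b_0\to0$. It remains to compute $A_q^{-1}B_q$ at $b_0=0$.

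In that case $Y(t)$ is independent of $X$. By (2.2), $\mathrm{Cov}\{W^q(t),W(t)\}=\varepsilon_q(t)$. Therefore

$$A_q=I_d\,E\int_0^T\mathrm{Var}\,W^q(t)\,dt,\qquad B_q=I_d\,E\int_0^T\varepsilon_q(t)\,dt.$$

For fixed $T$, (6.1) gives $\int_0^T\mathrm{Var}\,W^q(t)\,dt=\mathrm{tr}\{\Gamma_T(I+q\Gamma_T)^{-1}\}$. Differentiating (6.5) gives $\partial_q\{q\varepsilon_q(t)\}=\mathrm{Var}\,W^q(t)$. Integrating in $t$ and $q$, we obtain

$$q\int_0^T\varepsilon_q(t)\,dt=\log\det(I+q\Gamma_T).$$

These are the Gaussian cases of the identities of Duncan (1970) and Guo, Shamai and Verdú (2005). They give $A_q^{-1}B_q=\alpha I_d$. Finally, $\Gamma_T\ne0$ with positive probability, and $\log(1+x)>x/(1+x)$ for $x>0$. Hence $\alpha>1$. □

**Proof of Theorem 3.** We first note that $q_c\to\infty$ as $c\downarrow0$, provided that

$$qE\{\Delta\varepsilon_q(T)\}\to\infty\quad\text{as }q\to\infty. \tag{6.13}$$

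Indeed, (6.13) forces $\min\Phi_c\le\inf_q\Phi_c(0,q)\to-\infty$, whereas (6.4) gives $\min\Phi_c\ge-C-q_cc_*^2/2$. We also use the fact that the subdensity of the observed event time is bounded, and is bounded away from zero near $t=0$.

*(i)* When $R\equiv1$, we have $h_t\equiv q/(1+qt)$ and $\varepsilon_q(t)=1/(1+qt)$, so (6.13) holds. Put $\Sigma(t)=y(t)\mathrm{Cov}_t(X,X)$. Since $X^q(t)=X/(1+qt)$,

$$A_q=\int_0^\tau\frac{\Sigma(t)}{(1+qt)^2}\,dt,\qquad B_q=\int_0^\tau\frac{\Sigma(t)}{1+qt}\,dt.$$

For $q>0$, the matrix $B_q-A_q$ is positive definite. Hence $b_c\ne b_0$ for $c<c_*$.

As $t\downarrow0$, $\Sigma(t)$ tends to $\Sigma(0)=\mathrm{Cov}(X)$, which is positive definite. Thus $qA_q\to\Sigma(0)$ and $qB_q/\log q\to\Sigma(0)$, and so $b_c/\log q_c\to b_0$.

We also have $\partial_qA_q=O(q^{-2})$ and $\partial_qB_q=O(q^{-2}\log q)$. The equation $\partial_q\Phi_c(b_c,q_c)=0$ therefore reads

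$$c^2=E\{\Delta(1+q_cT)^{-2}\}+O(q_c^{-2}\log^2q_c)\asymp1/q_c.$$

Hence $\log q_c\sim\log(1/c^2)$.

*(ii)* For this covariance, differentiating (2.2) in $t$ gives the equations of Kalman and Bucy (1961). With $\omega(t)=\vartheta+q\varepsilon_q(t)$ and $\rho^2=\vartheta^2+2q\vartheta$, they are

$$h_t(t)=q\varepsilon_q(t),\qquad \partial_th_t(s)=-\omega(t)h_t(s),\qquad \dot\omega=\rho^2-\omega^2,\qquad \omega(0)=\vartheta+q.$$

Thus $\omega(t)=\rho\coth(\rho t+a)$, where $\sinh a=\rho/q$. In particular $\omega\ge\rho$, which proves (6.13). As $q\to\infty$, we have $a\to0$, and $\omega/\rho\to1$ uniformly away from $t=0$.

We work with right-continuous versions, which leaves (2.3) unchanged. The equations above give $dX^q=-\omega X^q\,dt+dM^X$. Hence

$$X^q(t)=\frac{\sinh a}{\sinh(\rho t+a)}X(0)+U(t),\qquad dU=-\omega U\,dt+dM^X,\quad U(0)=0,$$

and $E|U(t)|_2^2\le C/\rho$. The coefficient of $X(0)$ is at most $e^{-\rho t}$. After the substitution $x=\rho t$, dominated convergence shows that its integral is $o(1/\rho)$. By the Cauchy–Schwarz inequality, replacing $X^q$ by $U$ changes $A_q$ and $B_q$ by $o(1/\rho)$.

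Let $S(t)=\exp\{-\int_0^tb_0'X\,ds\}$. Integration by parts gives, uniformly for almost every $t$,

$$\begin{aligned}
\tfrac{d}{dt}E(SU)&=-\omega E(SU)+O(\rho^{-1/2}),\\
\tfrac{d}{dt}E(SUX')&=-\omega E(SUX')+E(SV)+O(\rho^{-1/2}),\\
\tfrac{d}{dt}E(SUU')&=-2\omega E(SUU')+E(SV)+O(\rho^{-1}).
\end{aligned}$$

All three expectations vanish at $t=0$. Solving these equations shows that $E(SU)=O(\rho^{-3/2})$. It also shows that

$$\rho E(SUX')\to E(SV),\qquad \rho E(SUU')\to\tfrac12E(SV),$$

boundedly, at every Lebesgue point $t>0$ of $E(SV)$.

By (4.1), for functionals $F_1,F_2$ of $X$,

$$y(t)\,\mathrm{Cov}_t(F_1,F_2)=y_0(t)\{E(SF_1F_2')-E(SF_1)E(SF_2)'/ES\}.$$

Hence $\rho B_q\to\Omega$ and $\rho A_q\to\Omega/2$, where $\Omega=\int_0^\tau y_0E(SV)\,dt$ is positive definite. Thus $A_q^{-1}B_q\to2I_d$.

*(iii)* Condition (6.13) holds as in (i). For $t>0$, $x^q(t)$ converges boundedly to

$$x^\infty(t)=x(t)-\frac1t\int_0^tx(s)\,ds<0.$$

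Put $\nu(t)=y(t)\mathrm{Var}_t(X_0)$. By (C1), $\nu$ is positive on a set of positive measure. Therefore

$$\frac{b_c}{b_0}\to\frac{\int_0^\tau\nu\,x\,x^\infty\,dt}{\int_0^\tau\nu\,(x^\infty)^2\,dt}<0.\qquad\square$$

**Proof of Corollary 1.** Let $\tilde\gamma$ consist of the last $m$ coordinates of the previous estimate. The assumptions on the penalty give

$$\lambda|\hat w-\mathbf 1|_2\le\lambda\sqrt d+\varpi|\tilde\gamma|_2.$$

Thus (C4) holds whenever $|\tilde\gamma|_2\to0$ in probability. This is true for the initial estimator, and Theorem 1 carries it from each stage to the next. □
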